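# Lower Bounds for Feedback Completion of a Single Dwell Task under Clock Offsets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot may owe one measurement at one station, with a clock that is off by an unknown constant and a deadline for returning to its dock. We ask how much work it takes to certify this task on a finite library of branching primitives. The threshold sweep of Sun et al. uses $O(H\ell m)$ operations for horizon $H$, dwell length $\ell$ and library size $m$. We show that an unfinished dwell can act as an exact delay. On one fixed library, with times written in binary, feasibility is EXPTIME-complete, and no multitape Turing machine decides it in time $O(\sqrt H/\log^3H)$. When the library is part of the input, lowering the exponent of $H$, $\ell$ or $m$ would beat exhaustive search for general circuit satisfiability and prove $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$. For a fixed number $G$ of possibly overlapping stations with windows of width $O(\ell)$, the cost is $O(Hm\ell^{2G-1})$, and a polynomial saving has the same consequence. Another fixed library forces $\ell-1$ controller memory states, where $\ell+2$ suffice.

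## I. Introduction

An inspection robot must stay at a station for $\ell+1$ consecutive samples and then dock. Its clock may be off by up to $D$ samples, so it has to repeat the measurement until every possible offset is covered. Being pushed out of the station early in a dwell costs it little. Being pushed out just after a dwell also costs little, because the reading has been taken. The worst moment is the last sample before completion.

Sun, Yang, Yao, Xue, Fu and Zhou [1] show that a boundary index and a run length summarize the history of such a task. For one task type they solve the feedback game with one threshold per time, region and run length. We study how far that recursion can be improved. The task is monotone, it has one predicate, and its windows are translates of one another. One might therefore hope to skip time layers or to merge run lengths.

Our first result turns the worst moment of a dwell into an exact delay of $\ell+2$ samples, using a constant number of regions. Second, we use this delay to run a Turing machine on a fixed library, which gives an unconditional time bound. Third, we make the clock, the run length and the region enumerate three disjoint blocks of inputs to a circuit. All three factors in the cost of the sweep are then necessary unless circuit satisfiability has a faster algorithm. We also treat several stations and controller memory, and identify cases in which the sweep can be improved.

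## II. Interrupted Dwells and Exact Delays

### A. What the offsets require

A *library* has a finite set $\mathcal R$ of regions. Each region has edges, and each edge has a nonempty list of successor regions, its *branches*. At every sample the controller picks an edge and the disturbance picks a branch. Let $m$ count regions and listed branches. The *station* is a set of regions, and the *dock* is an absorbing region outside it.

This is a verified library in the sense of [1] for the system whose states are the regions. Its labels are exact, it has no safety constraints, and its post-mission set is the dock.

The task is $\mathbf F_{[a,b]}\mathbf G_{[0,\ell]}$ under every offset. For each $d\in[0,D]$, the robot must be in the station at samples $s,\dots,s+\ell$ for some $s\in[a-d,b-d]$. It must also be docked at sample $H$. An instance is *feasible* if one causal policy achieves this against every disturbance.

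Our lower bounds start outside the station and use the task $\mathsf T(\ell,D)$, where $D\ge\ell\ge2$ and
$$a=D-\ell,\qquad b=D+\ell+2,\qquad H=b+\ell+1 .$$
Put $n=\ell+2$ and $g=2\ell+3$, so that $H=D+g$. Call $k\ge0$ a *completion* if samples $k-\ell,\dots,k$ lie in the station. Sample $0$ lies outside, so the prehistory is irrelevant. By convention $-1$ is also a completion.

**Lemma 1 (Gaps).** *A play serves every offset exactly when each completion $c<D$ is followed by another in $[c+1,c+g]$.*

*Proof.* The offsets require a completion in each interval $[i,i+g-1]$ with $0\le i\le D$. For necessity take $i=c+1$. For sufficiency apply the condition to the last completion before $i$. ∎

A play *finishes* at its first completion $c\ge D$, provided that no gap has exceeded $g$. This happens by sample $H-1$ if at all. Every region below, except one called $\bar S$, has an implicit edge to the dock. Taking that edge on finishing wins, and taking it earlier loses.

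### B. Loss sets on a library

An unfinished game state consists of a region, a time, the last completion $c<D$ and the current run. We allow any integer time. A state is *fresh* if the current sample is a completion. For a station region $X\ne\bar S$, define
$$L(X)=\{j\ge0:\text{the controller loses from }X\text{ when fresh at time }D-1-j\}.$$
This set does not depend on $D$.

Regions with capitalized names lie in the station, and those with lowercase names lie outside. The notation $X\to\{Y,Y'\}$ denotes one edge with two branches, and $X\to Y\mid Y'$ denotes two edges. We use the following regions. The second line is repeated for each required station region $X\ne\bar S$.
$$
\begin{aligned}
&S\to S,\qquad E\to e_1\to e_2\to S,\\
&\mathsf{Del}_X\to d_X\to U_X,\qquad U_X\to\{U_X,Q_X\},\qquad Q_X\to e_1\mid X,\\
&Z\to z_1\to W,\qquad W\to\{W,z_2\},\qquad z_2\to\bar S,\qquad \bar S\to\bar S\mid z_3 .
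\end{aligned}
$$
Region $z_3$ can only dock. A *gate* is a station region with at least one edge besides docking, where all branches of those edges are station regions other than $\bar S$.

**Theorem 2 (Exact delay).** *Under $\mathsf T(\ell,D)$,*
$$L(S)=\varnothing,\qquad L(Z)=\{0\},\qquad L(\mathsf{Del}_X)=n+L(X).$$
*A gate $X$ with non-docking edges $e$ satisfies*
$$L(X)=1+\bigcap_e\ \bigcup_{Y\in e}L(Y).\tag{1}$$
*The instance with initial region $d_X$ is infeasible exactly when $D\in n+L(X)$.*

*Proof sketch.* The disturbance decides when to move to $Q_X$. The controller can then escape through $e_1$, except at the last sample before completion. At that sample it must proceed to $X$. ∎

None of these regions depends on $\ell$. The Appendix gives complete proofs of this and all later statements.

## III. Using the Delay

### A. One fixed library

**Theorem 3 (Universal library).** *There is a fixed library for which the following problem is EXPTIME-complete: given an initial region, and $\ell,D$ in binary, is $\mathsf T(\ell,D)$ feasible? No deterministic multitape Turing machine solves this problem in time $O(\sqrt H/\log^3H)$.*

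*Proof sketch.* The loss sets encode the computation table of a machine that prints the characteristic sequence of a hard language. The dwell fixes the spacing of the table, and $D$ addresses one entry. ∎

Thus the dependence on the time constants cannot be made polylogarithmic, however much the library is preprocessed.

### B. Can one factor of the sweep be removed?

Circuits below have AND and OR gates of fan-in two and NOT gates, with no bound on depth.

**Theorem 4 (Three factors).** *Take a circuit with $s$ gates and $\nu\le s$ inputs, and any split $\nu=\nu_1+\nu_2+\nu_3$ with $\nu_1\ge\nu_2\ge1$ and $\nu_3\ge0$. In time $2^{\nu_3}s^{O(1)}$ one can construct an instance of $\mathsf T(\ell,D)$ with*
$$H=2^{\nu_1}+O(\ell),\qquad \ell=2^{\nu_2}+O(s),\qquad m=O(2^{\nu_3}s^2)$$
*that is feasible exactly when the circuit is unsatisfiable. In particular, $H\ell m=O(2^\nu s^4)$.*

*Proof sketch.* The disturbance chooses when a dwell starts, when to interrogate it, and which copy of the circuit to enter. Two binary counters built from (1) read the first two choices. ∎

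Williams [9, Theorem 1.1] proves the following. Let $f$ be superpolynomial. Suppose that for every $k$, unsatisfiability of circuits with $\nu$ inputs and $\nu^k$ gates can be recognized, even nondeterministically, in time $2^\nu\mathrm{poly}(\nu^k)/f(\nu)$. Then $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$.

**Corollary 5 (Barrier for the sweep).** *Suppose that feasible instances of $\mathsf T(\ell,D)$ can be recognized, even nondeterministically, in time*
$$\frac{H\ell\,m^{O(1)}}{(\log\ell)^{\omega(1)}}\qquad\text{or}\qquad O(m)+(H\ell)^{O(1)}m^{1-\varepsilon}$$
*for some $\varepsilon>0$. Then $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$.*

*Proof.* For the first bound take $\nu_3=0$ and $\nu_2=\lfloor\nu/2\rfloor$. For the second take $\nu_1=\nu_2=\lceil\delta\nu\rceil$ with $\delta>0$ sufficiently small. In each case Theorem 4 gives the hypothesis of Williams's theorem. ∎

Since $\ell\le H$, the first bound includes $H^{1-\varepsilon}\ell m$ and $H\ell^{1-\varepsilon}m$. The corollary concerns one initial state, so it applies to sparse solvers as well as to full-domain policies. Because it allows nondeterminism, it also applies to checking a supplied certificate in any sound and complete format.

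### C. Several stations

**Theorem 6 (Joint exponent).** *Fix $G\ge1$. Consider $G$ possibly overlapping stations, each with one task under clock offsets, dwell length at most $\ell$ and window width $O(\ell)$, where $\ell\ge1$. Feasibility can be decided in $O(Hm\ell^{2G-1})$ operations.*

*An algorithm with time $O\big(m+(Hm\ell^{2G-1})^{1-\varepsilon}\big)$ for some $\varepsilon>0$ would decide circuit satisfiability in time $2^{(1-\delta)\nu}s^{O(1)}$ for some $\delta>0$. This holds even if every station carries $\mathsf T(\ell,D)$.*

*Proof sketch.* The monitor of each station records both ends of an interruption. Fixing the total length of the interruptions leaves $2G-1$ free numbers, and escapes can read all of them. ∎

### D. What must a controller retain?

A policy with finite memory chooses its edge and updates its memory deterministically. It may read the clock and the observed regions for free. For one task, the threshold policy of [1] needs only the capped run, which has $\ell+2$ values.

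**Proposition 7 (Run memory).** *There is a fixed library on which $\mathsf T(\ell,D)$ is feasible whenever $D\ge2\ell$, and every winning policy has at least $\ell-1$ memory states.*

### E. When the sweep can be improved

**Proposition 8 (Easier cases).** *Consider one task with arbitrary $a,b,\ell,D,H$ in binary, no safety constraints and a given initial monitor state.*

*(a) Feasibility is in PSPACE if $\ell$ is written in unary, if $D$ is written in unary, or if every edge has one branch.*

*(b) Feasibility can be decided in $2^{O(|\mathcal R|)}Hm$ operations, independently of $\ell$.*

Unless $\mathrm{PSPACE}=\mathrm{EXPTIME}$, Theorem 3 therefore needs long dwells, large offsets and disturbances together. Part (b) explains why the library in Theorem 4 must grow. When $\nu_3=0$, $\nu_2=\lfloor\nu/2\rfloor$ and $s=\nu^{O(1)}$, its size is only polylogarithmic in $\ell$.

## IV. Related Work

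The model, the compact monitor and the threshold recursion are due to Sun et al. [1], who give no lower bound on the cost of solving their game.

On graphs with unit-time edges, reaching a target at an exact binary time is PSPACE-complete for two players. So are reachability games on finite temporal graphs [2]. Countdown games are EXPTIME-complete, but their edges carry exact durations in binary [3]. That hardness transfers to games with explicit countdown timers [4]. Our library has no durations or timers, and Theorem 2 obtains the delay from one monotone inspection task.

Addressing a computation table by one counter follows Jančar, Osička and Sawa [5], and goes back to work on alternation [6]. Jeż and Okhotin [7] obtain an EXPTIME-complete set from a fixed system of equations over sets of integers. Their equations may add two unknown sets, which (1) cannot do. Our local stack update is a version of the classical simulation of stacks by iterative arrays.

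Splitting the variables of a satisfiability instance into blocks is a standard technique. Deriving circuit lower bounds from polylogarithmic savings follows [9], [10]. The fixed total length in Theorem 6 plays the role that a fixed weight plays for Berkowitz's slice functions.

Colcombet, Fijalkow and Horn [8] characterize the memory of safety objectives by antichains of residuals, using an arena that grows with the antichain. Proposition 7 uses the same kind of distinguishing argument on a fixed arena with a free clock.

## V. Scope and Conclusion

One dwell task with an uncertain clock and a docking deadline is already EXPTIME-complete on a fixed library. That statement, the time bound of Theorem 3 and the memory bound are unconditional. The optimality of $H\ell m$ and $Hm\ell^{2G-1}$ is conditional on the hardness of general circuit satisfiability.

For a fixed library, a gap remains between the exponents $1/2$ and $1$ of $H$. Our libraries are combinatorial, and the reductions use timing that is exact to one sample. They do not show that the quadrotor or unicycle libraries of [1] are hard, and they do not cover certificates that may relax a deadline.

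## Appendix: Delays, Tables and Counters

### A. Proof of Theorem 2

Call a state *pending at $(t,u)$* if its last completion is $t<D$, sample $t+1$ was outside the station, and all samples from $t+2$ to the current time $t+\ell+1-u$ were inside. Here $0\le u\le\ell-1$. One more sample in the station lowers $u$ by one or, if $u=0$, gives a completion at $t+n$.

*Escape.* Suppose the controller takes an edge to $e_1$ at time $k$, with last completion $c<D$. It is in $S$ from time $k+3$ and next completes at $k+\ell+3$. It can then stay in $S$ until it finishes. By Lemma 1,
$$\text{escaping wins}\iff k-c\le\ell.\tag{2}$$
So escaping wins from every fresh state. From a pending state it wins exactly when $u\ne0$.

*Delay.* Start in $U_X$, in a fresh or pending state. If the play finishes in $U_X$ or $Q_X$, the controller docks. If it reaches $Q_X$ fresh, or pending with $u\ne0$, the controller escapes. The only remaining possibility is to reach $Q_X$ with $u=0$. The disturbance can force this exactly from the pending states with $u\ge1$.

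Docking and escaping then lose, and the edge to $X$ gives a completion at $t+n$. This wins if $t+n\ge D$, and otherwise gives a fresh state in $X$. Hence $U_X$ is winning when fresh, and
$$U_X\text{ is losing at }(t,u)\iff u\ge1\ \text{ and }\ D-1-t-n\in L(X).\tag{3}$$

From $\mathsf{Del}_X$, fresh at $t$, the play reaches $U_X$ at $(t,\ell-1)$. This proves $L(\mathsf{Del}_X)=n+L(X)$. The initial state in $d_X$ is the state that follows $\mathsf{Del}_X$ at $t=-1$, that is, at $j=D$. This proves the last assertion of the theorem.

*Zero test.* Start in $Z$, fresh at $t<D$. If the play finishes in $W$, the controller wins. Otherwise let $k$ be the last sample in $W$. The last completion is $c=t$ if $k\le t+\ell+1$, and $c=k$ otherwise. The robot is in $\bar S$ from time $k+2$, and its next completion is at
$$k+\ell+2\le c+g\le H-1 .$$
Both inequalities are equalities exactly when $k=t+\ell+1$ and $t=D-1$.

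The controller must remain in $\bar S$ until it finishes, at time $\max(k+\ell+2,D)$, and it then needs two samples to dock. Since $D\le H-2$, it loses exactly in the case of double equality. Thus $L(Z)=\{0\}$.

*Gates.* From a fresh gate at $j=0$, every non-docking edge finishes. At $j\ge1$, every branch of such an edge is fresh at $j-1$. The controller then loses exactly when each edge has a losing branch, which is (1). Applied to $S$, this gives $L(S)=1+L(S)$, so $L(S)=\varnothing$. ∎

### B. Proof of Theorem 3

The sweep of [1] gives membership in EXPTIME.

*A local table.* Consider a deterministic machine without input, with a finite control and finitely many stacks. Each stack is an infinite word, initially blank. A step reads the control state and the top symbols, replaces each top symbol by a word of length at most two, changes state, and may print one bit. Using two stacks per tape, such machines simulate multitape Turing machines with constant slowdown. Let $\xi_0\xi_1\cdots$ be the printed sequence.

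After $i$ steps, let $q_i$ be the control state. For each stack let $w_i(p)$ be its symbol at depth $p\ge0$. Let $\kappa_i(0)$ be the word that replaces its top in step $i\ge1$. Define words $\kappa_i(p)$ of the same length by
$$w_i(p-1)\,\kappa_i(p)=\kappa_i(p-1)\,w_{i-1}(p),\qquad p\ge1.\tag{4}$$
This is consistent because, by induction on $p$, the stack after step $i$ is
$$w_i(0)\cdots w_i(p-1)\,\kappa_i(p)\,w_{i-1}(p+1)\,w_{i-1}(p+2)\cdots .$$

Let $o_i(p)$ be $\xi_p$ if that bit is printed within $i$ steps, and blank otherwise. For $p\ge-1$, let $\pi_i(p)$ be the bit printed in step $i$ if there is one and its index exceeds $p$, and blank otherwise. Then
$$(o_i(p),\pi_i(p))=\begin{cases}(\pi_i(p-1),\ \text{blank})&\text{if }o_{i-1}(p)\text{ is blank},\\ (o_{i-1}(p),\ \pi_i(p-1))&\text{otherwise.}\end{cases}\tag{5}$$
Take $\kappa_0(p)$ empty and $\pi_0(p)$ blank.

For $i,p\ge0$, the table entry $Y(i,p)$ lists:

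- the flags $\min(i,1)$ and $\min(p,2)$;
- $q_i$, $o_i(p)$, $\pi_i(p)$ and the words $\kappa_i(p)$;
- if $p\ge1$, also $o_i(p-1)$ and the symbols $w_i(p-1)$.

The entries range over a finite alphabet, and $Y(i-1,1)$ determines step $i$. By (4) and (5) there are fixed maps on this alphabet such that, for $i,p\ge1$,
$$
\begin{aligned}
Y(0,p)&=f_1(Y(0,p-1)),\qquad Y(i,0)=f_2(Y(i-1,1)),\\
Y(i,p)&=f_3\big(Y(i,p-1),\,Y(i-1,p+1)\big).
\end{aligned}\tag{6}
$$

*The library.* A *rule* for a symbol $\sigma$ is an equation of one of three forms:

- $\sigma=f_1(\tau)$, where $\tau$ is flagged $i=0$;
- $\sigma=f_2(\tau')$, where $\tau'$ is flagged $p=1$;
- $\sigma=f_3(\tau,\tau')$.

For each $\sigma$, create gates $C_\sigma$ and $N_\sigma\to C_\sigma$. Each rule has a gate with one edge per argument. This edge leads to $\mathsf{Del}_{C_\tau}$ for $\tau$, and to $\mathsf{Del}_{N_{\tau'}}$ for $\tau'$. The gate $C_\sigma$ has a single edge. Its branches are $S$, the gates of all rules for $\sigma$, and also $Z$ if $\sigma=Y(0,0)$.

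Put $P=n+2=\ell+4$ and $\Lambda_\sigma=L(C_\sigma)-1$. By Theorem 2, $j\in\Lambda_\sigma$ exactly when one of the following holds:

- $j=0$ and $\sigma=Y(0,0)$;
- some rule for $\sigma$ has $j-P\in\Lambda_\tau$ and $j-P-1\in\Lambda_{\tau'}$, for those arguments that it contains.

Write $\langle i,p\rangle=P(2i+p)+i$. A code below $P^2$ has $i<P/2$, so it determines $(i,p)$. We claim that, for $0\le j<P^2$,
$$j\in\Lambda_\sigma\iff j=\langle i,p\rangle\text{ for some }(i,p)\text{ with }Y(i,p)=\sigma.\tag{7}$$

Use induction on $j$; the case $j=0$ is immediate. The implication from right to left follows from (6), since
$$\langle i,p\rangle=\langle i,p-1\rangle+P=\langle i-1,p+1\rangle+P+1 .$$
For the converse, consider the rule that puts $j$ in $\Lambda_\sigma$.

- For an $f_1$ rule, the flag gives $j-P=\langle0,p\rangle$, so $j=\langle0,p+1\rangle$.
- For an $f_2$ rule, the flag gives $j-P-1=\langle i,1\rangle$, so $j=\langle i+1,0\rangle$.
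- For an $f_3$ rule, $j-P=\langle i,p\rangle=\langle i',p'\rangle+1$, with $Y(i,p)=\tau$ and $Y(i',p')=\tau'$. Reduction modulo $P$ gives $i=i'+1$, and then $p'=p+2$. So $j=\langle i,p+1\rangle$.

In each case (6) shows that the entry coded by $j$ is $\sigma$. This proves (7).

Add a gate $O$ with one edge, whose branches are $S$ and all $C_\sigma$ in which the component $o_i(p)$ equals $0$. Start in $d_O$. The instance is infeasible exactly when $D-P$ belongs to one of the corresponding sets $\Lambda_\sigma$.

Suppose $\xi_p$ is printed within $I\ge2$ steps, so that $p<I$. Choose
$$P=3I+1,\qquad \ell=P-4,\qquad D=P+\langle I,p\rangle .$$
Then $\langle I,p\rangle<P^2$. By (7), the instance is feasible exactly when $\xi_p=1$. Its horizon is $H=\Theta(I^2)$.

*Two machines.* Let $K\subseteq\{0,1\}^*$ be decidable in time $O(t(k))$, with $t(k)\ge k$ nondecreasing. A machine can print the characteristic sequence of $K$ in length-lexicographic order. It reaches every word of length $k$ within $I=\mu\,2^kt(k)$ steps, for an integer constant $\mu$.

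First take $K$ EXPTIME-complete and, by padding, $t(k)=2^k$. The map from a word to $(\ell,D)$ takes polynomial time, which proves hardness.

Next take $t(k)=2^{2^k}$. The multitape time hierarchy theorem [11] gives $\mathrm{TIME}(t)\not\subseteq\mathrm{TIME}(t')$ when $t$ is time-constructible and $t'\log t'=o(t)$. Choose $K\in\mathrm{TIME}(t)\setminus\mathrm{TIME}(t/\log^2t)$. Now $I=\Theta(t\log t)$, and the reduction takes time polynomial in $\log t$. An algorithm with time $O(\sqrt H/\log^3H)$ would decide $K$ in time $O(t/\log^2t)$, a contradiction.

The union of the two libraries has both properties. ∎

### C. Proof of Theorem 4

*Two counters.* Let $x_i$ be bit $i$ of an integer $x\ge0$. Then
$$
\begin{aligned}
(x+1)_i=1&\iff\textstyle\bigwedge_{p<i}(x_i\vee x_p)\ \wedge\ \big(\neg x_i\vee\bigvee_{p<i}\neg x_p\big),\\
(x+1)_i=0&\iff\textstyle\bigwedge_{p<i}(\neg x_i\vee x_p)\ \wedge\ \big(x_i\vee\bigvee_{p<i}\neg x_p\big).
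\end{aligned}
$$
For $i<\nu$ and $\sigma\in\{0,1\}$, create a gate $B_i^\sigma$ with one edge for each clause of the formula for $(x+1)_i=\sigma$. The literal $x_p$ gives the branch $B_p^1$, and $\neg x_p$ gives $B_p^0$. If $\sigma=0$, add the branch $Z$ to every edge.

At $j=0$, only $Z$ is losing among these regions. At $j=1$, exactly the gates $B_i^0$ are losing. Induction using (1) gives
$$L(B_i^\sigma)=\{x+1:x\ge0,\ x_i=\sigma\}.\tag{8}$$

Make a second copy $\tilde B_i^\sigma$, with $E$ in place of $Z$. Since $L(E)=\varnothing$, induction shows that these gates are winning in all fresh states. They are therefore winning in pending states with $u=0$. For $u\ge1$ they obey the gate recursion in the variable $u$. By (2), $E$ is losing exactly at $u=0$. The argument for (8) thus shows that $\tilde B_i^\sigma$ is losing at $(t,u)$ exactly when $u=y+1$ for some $y\ge0$ with $y_i=\sigma$.

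*Literals.* Write the circuit as $\psi(x,y,w)$, with blocks of $\nu_1$, $\nu_2$ and $\nu_3$ bits. Represent the literal $[x_i=\sigma]$ by $U_{B_i^\sigma}$, and $[y_i=\sigma]$ by $\tilde B_i^\sigma$. Equations (3) and (8) and the previous paragraph give two facts.

1. In any fresh or pending state, at most one literal of each variable is losing.
2. At $(t,u)=(D-2-n-x,\ y+1)$, the losing literals are exactly those true of $(x,y)$.

*The circuit.* Let $\Psi(x,y)=\bigvee_w\psi(x,y,w)$. Replace constants by $x_0\vee\neg x_0$ or $x_0\wedge\neg x_0$, push negations to the inputs, and insert unary gates to make the circuit layered. The result is a monotone circuit on literals, with $O(2^{\nu_3}s^2)$ wires and depth $h=O(s)$.

Realize an AND by a gate with one edge per argument. Realize an OR by a gate with one edge whose branches are its arguments. Call the output gate $\Psi$ as well. Add
$$A\to\{A,v\},\qquad v\to V,\qquad V\to\{V,\Psi\},$$
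start in $d_A$, and set
$$\ell=2^{\nu_2}+h+2,\qquad D=2n+2^{\nu_1}.$$
The stated size and time bounds follow. By Theorem 2, the instance is infeasible exactly when $A$ is losing in the fresh state at time $n-1$.

*Correctness.* Suppose $\Psi(x,y)=1$. The disturbance stays in $A$ until time $t=D-2-n-x\ge n-1$. It then waits in $V$ and enters $\Psi$ with $u=y+1+h\le\ell-2$. The literals are reached at $u=y+1$. By fact 2, $\Psi$ is losing for the controller.

Conversely, a play that finishes in $A$ or $V$ is won by docking, and no gap is exceeded in these regions. If the instance is infeasible, $\Psi$ is therefore losing in some fresh or pending state. All paths through the circuit have length $h$ and stay in the station. None of them finishes, since otherwise all would and $\Psi$ would be winning. They all reach the literals with the same time and monitor state.

The monotone circuit is thus true on the set of losing literals. By fact 1 this set extends to an assignment, which satisfies $\Psi$. ∎

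### D. Proof of Theorem 6

*Upper bound.* At time $k$, an offset $d<a+\ell-k$ cannot yet be served. On a history that has not failed, every offset $d\ge b+\ell-k$ is served. The boundary of [1, Theorem 1] therefore takes at most $b-a+1$ values. The same holds for shorter dwells, so each task has $O(\ell^2)$ relevant monitor states per time layer.

Include the monitors of $G-1$ tasks in the region, and make their failure states losing. Apply the threshold recursion [1, Theorem 2] to the remaining task. Its proof treats one layer at a time, so it permits this time-dependent graph. A layer costs $O(m\ell^{2G-2}\cdot\ell)$.

*Lower bound.* Give every station the task $\mathsf T(\ell,D)$. Unless stated otherwise, capitalized regions and connecting paths lie in all stations, and lowercase regions lie in none. Theorem 2 and (8) then apply whenever all monitors agree.

Put $\nu_1=\nu_2=\lfloor\nu/5\rfloor$. Let $\lambda$ be the least integer with $\lambda^{2G-1}\ge G2^{G+\nu_2}$. A *pattern* is a tuple $I=(I_1,\dots,I_G)$ of nonempty subintervals of $[1,\lambda]$. There are at least $(\lambda^2/2)^G$ patterns and at most $G\lambda$ values of $\sum_\gamma|I_\gamma|$. We can therefore choose $2^{\nu_2}$ patterns $I^y$ of equal total length, one for each assignment $y$.

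Keep the layered circuit $\Psi$ of depth $h$, and set
$$\ell=\lambda+h+2,\qquad D=2^{\nu_1}+3\ell+3.$$
Start in $d_A$. At $A$, the disturbance may stay or enter a path for any $I^y$. This path has $\lambda$ regions, and its $i$th region lies in station $\gamma$ exactly when $i\notin I^y_\gamma$. It leads to $\Psi$. If $t$ is the last sample in $A$, the literals are reached at time $t+\ell-1$.

For $I^y_\gamma=[i_1,i_2]$, task $\gamma$ completes at $t+i_1-1$. If it is not interrupted again, it next completes at $t+i_2+\ell+1$. This gap is at most $g$.

Let $E_\gamma$ be a copy of $E$ whose two outside regions miss only station $\gamma$. Escaping through it does not affect the other tasks. By (2),
$$E_\gamma\text{ is losing at time }t+\ell+i\ \Longrightarrow\ i\in I^y_\gamma\qquad(1\le i\le\lambda),\tag{9}$$
and the converse holds if task $\gamma$ is unfinished.

Represent $[y_p=\sigma]$ by an OR over all $y'$ with $y'_p=\sigma$. Its branch for $y'$ is an AND over all $\gamma$ and $i\in I^{y'}_\gamma$ of a path reaching $E_\gamma$ at time $t+\ell+i$. By (9), this branch is losing only if $I^{y'}_\gamma\subseteq I^y_\gamma$ for all $\gamma$. Equal total length then forces $y'=y$.

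Represent $[x_p=\sigma]$ by a path reaching $B_p^\sigma$ at time $t+2\ell+1$. That sample is a completion for every task. Either all tasks have finished and the controller wins, or (8) applies with $j=D-2\ell-2-t$.

Again at most one literal of each variable is losing. A losing OR has a losing argument, and all arguments of a losing AND are losing. So infeasibility implies satisfiability.

Conversely, given a satisfying $(x,y)$, the disturbance picks $I^y$ at time $t=D-2\ell-3-x\ge n-1$. No task finishes by time $t+2\ell+1$. The losing literals are then exactly the true ones, and the instance is infeasible.

The new regions and branches number at most $2^{3\nu_2}s^{O(1)}$, and $3\nu_2\le\nu_3$. Hence $m$ and the construction time are at most $2^{\nu_3}s^{O(1)}$. Also $H\le2^{\nu_1}s^{O(1)}$ and $\ell^{2G-1}\le2^{\nu_2}s^{O(1)}$. Thus $Hm\ell^{2G-1}\le2^\nu s^{O(1)}$, and the claim follows with $\delta=\min(\varepsilon,2/5)$. ∎

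### E. Proof of Proposition 7

Let $Z'$ be a copy of the zero test with $S$ in place of $\bar S$. Docking now takes one sample, so the analysis in Appendix A gives $L(Z')=\varnothing$. From a pending state in $Z'$ at time $k$, the disturbance can postpone the next completion until $k+g>c+g$. Thus $Z'$ is losing in every pending state.

Add $A\to\{A,d_{Z'}\}$ and start in $d_A$. By Theorem 2 the instance is feasible. Against any winning policy, the disturbance can force arrival in $A$ at time $\ell+1$. It can then leave $A$ after any sample $t\in[\ell+1,2\ell-1]$ and remain in $U_{Z'}$ until time $2\ell+1$. This gives $\ell-1$ histories with the same clock and region.

Suppose the histories for $t<t'$ lead to the same memory state. Extend both by entering $Q_{Z'}$ at time $t+\ell+1$. The policy takes the same edge in both. For $t$ we have $u=0$, so it must take the edge to $Z'$. For $t'$ this edge reaches $Z'$ in a pending state and loses. ∎

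### F. Proof of Proposition 8

(a) For unary $\ell$, keep only two layers of the sweep, as observed in [1]. For unary $D$, store the least winning run, if any, for each region and boundary. This describes a layer because winning sets are upward closed [1]. The preceding layer is found by binary search on the run. If each edge has one branch, guess the play while storing only the clock, region and monitor state, and apply Savitch's theorem.

(b) For $\ell=0$ use the sweep. Otherwise let $T_k(r)\in[-1,D+1]^{\mathcal R}$ be the vector of thresholds of [1] at time $k$ and run $r$. The vector $T_k(\ell)=T_k(\ell+1)$ is computed in $O(m)$ operations from $T_{k+1}(0)$ and $T_{k+1}(\ell+1)$.

For $r<\ell$, no dwell completes at the next sample. The recursion then has the form
$$T_k(r)=\Phi_k(T_{k+1}(r+1)).$$
The map $\Phi_k$ does not depend on $r$. It is built from $\min$, $\max$ and constants that are known once $T_{k+1}(0)$ is known. Since $T_H(r)$ does not depend on $r$,
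$$T_k(0)=\Phi_k\circ\dots\circ\Phi_{k+h-1}\big(T_{k+h}(\ell)\big),\qquad h=\min(\ell,H-k).$$

By distributivity, each coordinate $\phi$ of such a composition has the usual normal form of a lattice polynomial,
$$\phi(\theta)=\max_{J\subseteq\mathcal R}\ \min\big(\{\phi(\mathbf 1_J)\}\cup\{\theta_\rho:\rho\in J\}\big),$$
where $\mathbf 1_J$ equals $D+1$ on $J$ and $-1$ elsewhere. Store each map by its values at these $2^{|\mathcal R|}$ vectors. Tabulating one $\Phi_k$ costs $O(2^{|\mathcal R|}m)$, and one composition costs $2^{O(|\mathcal R|)}$.

Now use the standard block method for sliding windows. Cut time into blocks of length $\ell$, backward from $H$. Maintain the composition from $k$ to the end of its block. On finishing a block, compute the compositions of all its initial segments. Each required window is composed of at most two stored maps, so $O(H)$ compositions suffice. ∎

## References

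[1] J. Sun, Y. Yang, S. Yao, H. Xue, H. Fu and Z. Zhou. Feedback completion certificates for repeated dwell tasks with time windows. arXiv:2611.29525, 2026.

[2] P. Austin, S. Bose and P. Totzke. Parity games on temporal graphs. arXiv:2310.12701, 2023.

[3] M. Jurdziński, J. Sproston and F. Laroussinie. Model checking probabilistic timed automata with one or two clocks. *Logical Methods in Computer Science* 4(3), 2008.

[4] P. Heim and R. Dimitrova. Taming large bounds in synthesis from bounded-liveness specifications. arXiv:2301.10032, 2023.

[5] P. Jančar, P. Osička and Z. Sawa. Countdown games, and simulation on (succinct) one-counter nets. arXiv:2008.11753, 2020.

[6] A. K. Chandra, D. C. Kozen and L. J. Stockmeyer. Alternation. *Journal of the ACM* 28(1), 1981.

[7] A. Jeż and A. Okhotin. Complexity of equations over sets of natural numbers. *Theory of Computing Systems* 48(2), 2011.

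[8] T. Colcombet, N. Fijalkow and F. Horn. Playing safe, ten years later. arXiv:2212.12024, 2022.

[9] R. Williams. Improving exhaustive search implies superpolynomial lower bounds. *SIAM Journal on Computing* 42(3), 2013.

[10] A. Abboud, T. D. Hansen, V. Vassilevska Williams and R. Williams. Simulating branching programs with edit distance and friends, or: a polylog shaved is a lower bound made. *STOC*, 2016.

[11] F. C. Hennie and R. E. Stearns. Two-tape simulation of multitape Turing machines. *Journal of the ACM* 13(4), 1966.
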